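# Smooth Relative Density Ratios Can Replace Unlabeled Data: Sharp Bounds for Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fan, Shi and Guo (2026) study kernel regression under covariate shift with an unknown, possibly unbounded density ratio. They impose source conditions of order $r$ on the regression function and of order $\iota$ on the relative density ratio. From $n$ labeled and $N\ge n^{1+1/(2\iota)}$ unlabeled points, they nearly attain the rate $n^{-r/(2r+1)}$ for every $r$. We determine how far this can be improved. Under an explicit finite moment condition, the minimax rate in their model is, up to constants,
$$n^{-\frac r{2r+1}}+\min\Big\{n^{-\frac{\iota+1}{2\iota+3}},\,(nN)^{-1/4}\Big\}.$$
Thus no unlabeled data are needed if $r\le\iota+1$. Above this threshold the requirement jumps to $N\asymp n^{(2r-1)/(2r+1)}$. We also prove that the window of smoothness in which they show their own estimator to be near-optimal is exact at both ends, for every filter and every regularization parameter in the regression step. The examples behind this last result have bounded density ratios.

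## 1 Introduction

Under covariate shift, a predictor is trained on one input distribution and evaluated on another, while the law of the output given the input is the same in both. A common remedy is to estimate the density ratio from unlabeled data and use it as an importance weight. We ask how many unlabeled points this remedy needs, and how many the problem itself needs.

We observe $n$ pairs $(x_i,y_i)$ with $x_i\sim\rho^{\rm S}$ and $\mathbb E[y_i\mid x_i]=f_\rho(x_i)$. We also observe $N\ge0$ unlabeled points from each of $\rho^{\rm S}$ and the target distribution $\rho^{\rm T}$. All observations are independent. The loss is $\|\hat f-f_\rho\|_{\rm T}$, the norm of $L^2(\rho^{\rm T})$.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Write $K_x=K(\cdot,x)$. Fix $\alpha\in(0,1)$ and put $\rho^{\rm R}=(1-\alpha)\rho^{\rm S}+\alpha\rho^{\rm T}$. A measure $\nu$ defines the operator $\int K_x\otimes K_x\,d\nu$ on $\mathcal H$. We write $L_{\rm S},L_{\rm T},L_{\rm R}$ for the three resulting operators, and add hats for their versions based on the unlabeled samples.

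The density ratio $\theta=d\rho^{\rm T}/d\rho^{\rm S}$ and the relative density ratio $\phi=d\rho^{\rm T}/d\rho^{\rm R}$ (Yamada et al., 2013) satisfy $\theta=\Theta(\phi)$, where
$$\Theta(t)=\frac{(1-\alpha)t_+}{1-\alpha t_+}\quad(t<1/\alpha),\qquad \Theta(t)=\infty\quad(t\ge1/\alpha).$$
For $w\in\mathbb R^n$, define
$$L[w]=\frac1n\sum_iw_iK_{x_i}\otimes K_{x_i},\qquad \|w\|_p=\Big(\frac1n\sum_i|w_i|^p\Big)^{1/p}.$$
In these expressions a function stands for its vector of values at $x_1,\dots,x_n$.

**Definition 1 (Filter functions).** Functions $g_\lambda\ge0$ form a filter of qualification $\tau\ge1$ if, for constants $E,F\ge1$,
$$t^cg_\lambda(t)\le E\lambda^{c-1}\quad(0\le c\le1),\qquad t^c|1-tg_\lambda(t)|\le F\lambda^c\quad(0\le c\le\tau).$$

With $\mu=N^{-1/(2\iota+1)}$ and a truncation level $D$, the plug-in estimator of Liu et al. (2026) is
$$\hat\phi=g_\mu(\hat L_{\rm R})\int K_x\,d\hat\rho^{\rm T},\qquad \hat\theta=\min\{\Theta(\hat\phi),D\},\qquad \hat f_\lambda=g_\lambda(L[\hat\theta])\,\frac1n\sum_i\hat\theta(x_i)y_iK_{x_i}.\tag{1}$$

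We make two contributions.

1. We find the minimax rate jointly in $n$ and $N$. Smoothness $\iota$ of the relative density ratio lets the learner exploit target smoothness up to exactly $\iota+1$ without seeing a target point.
2. We find the exact exponent of (1) when $N$ is at least $n$. This estimator does need a superlinear unlabeled sample to cover all $r$. The cause lies in regions where the density ratio is small.

Section 2 states the results and Section 3 compares them with earlier work. Proofs are in Section 4, and three standard tools are collected in the Appendix.

## 2 Main Results

### 2.1 Minimax Rates

We use the four assumptions of Liu et al. (2026), with their radii made explicit.

**Assumption 1 (Moment condition of $\theta$).** $\int\theta^m\,d\rho^{\rm S}\le\Xi$ for some $m>2$.

**Assumption 2 (Source condition of $\phi$).** $\phi=L_{\rm R}^{\iota-1/2}v$, where $\iota\ge1/2$ and $\|v\|_{\mathcal H}\le B$.

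**Assumption 3 (Source condition of $f_\rho$).** $f_\rho=L_{\rm T}^{r-1/2}u$, where $r\ge1/2$ and $\|u\|_{\mathcal H}\le B$.

**Assumption 4 (Moment condition of the noise).** $\mathbb E[|y-f_\rho(x)|^\ell\mid x]\le\frac12\ell!\,G^{\ell-2}\sigma^2$ for all integers $\ell\ge2$.

Assumptions 2 and 3 are the usual $L^2$ source conditions of orders $\iota$ and $r$, written in $\mathcal H$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the parameters above, on $\alpha$, on the confidence level and on the filter. They never depend on $K$, $n$ or $N$. In all lower bounds we assume that $\Xi\ge2^m$ and that $B$ exceeds a constant $B_0(\alpha,\iota,r)$.

Define
$$s=\min\{r,\iota+1\},\qquad R(n,N)=n^{-\frac r{2r+1}}+\min\Big\{n^{-\frac{\iota+1}{2\iota+3}},\,(nN)^{-1/4}\Big\},$$
with $0^{-1/4}=\infty$. In particular, $R(n,0)\asymp n^{-s/(2s+1)}$.

**Theorem 1.** For all $n\ge1$ and $N\ge0$ there is a kernel with the following property. For every estimator $\hat f$, some instance satisfying Assumptions 1–4 has
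$$\mathbb P\big(\|\hat f-f_\rho\|_{\rm T}\ge cR(n,N)\big)\ge1/7.$$
This holds even if $\rho^{\rm S}$ is known and $1/2\le\theta\le3/2$.

**Theorem 2.** Let $m>\max\{4,2s+1\}$ and $\delta\in(0,1)$. For every kernel and all $n\ge1$, $N\ge0$, there is an estimator such that every instance satisfying Assumptions 1–4 has
$$\mathbb P\big(\|\hat f-f_\rho\|_{\rm T}\le CR(n,N)\big)\ge1-\delta.$$

The estimator uses the parameters of the assumptions but knows neither marginal. The rates are capacity-independent, like those of Liu et al., so the hard kernels are allowed to depend on the sample sizes. Comparing the terms of $R$ gives the unlabeled sample complexity.

**Corollary 1.** Let $m>\max\{4,2s+1\}$. If $r\le\iota+1$, the rate $n^{-r/(2r+1)}$ is attainable with $N=0$. If $r>\iota+1$, it is attainable if and only if $N\gtrsim n^{(2r-1)/(2r+1)}$.

The necessary exponent therefore jumps from $0$ to $(2\iota+1)/(2\iota+3)\ge1/2$ as $r$ crosses $\iota+1$. It always stays below $1$.

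Corollary 1 of Liu et al. assumes that all moments of $\theta$ are finite and loses a factor $n^\varepsilon$. Theorem 2 needs a single finite moment and has no such loss. The order of that moment must grow with $s$.

**Proposition 1.** For $N=0$, the probability bound of Theorem 1 also holds with $n^{-1/2+1/(4m)}$ in place of $R(n,0)$, once the restriction $1/2\le\theta\le3/2$ is dropped. Hence the conclusion of Theorem 2 fails if $m<(2s+1)/2$.

### 2.2 The Plug-in Estimator

Let $N=\lceil n^\beta\rceil$ with $1\le\beta<1+1/(2\iota)$, and put
$$\gamma=\frac{\beta\iota}{2\iota+1}\in\Big[\frac14,\frac12\Big),\qquad r_-=\frac{1-\gamma}{2\gamma},\qquad r_+=\frac{1+2\gamma}{2-4\gamma}.$$
Liu et al. (2026, Corollary 1) show that (1) is near-optimal for $r_-\le r\le r_+$. Neither endpoint can be moved.

**Theorem 3.** Fix a filter with $\tau\ge\max\{1,\iota,r\}$ and any truncation levels $D\ge3$. If $r\notin[r_-,r_+]$, there are kernels and instances indexed by $n$, satisfying Assumptions 1–4 and $\theta\le2$, such that with probability tending to one,
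$$\inf_{\lambda>0}\|\hat f_\lambda-f_\rho\|_{\rm T}\gtrsim\begin{cases}n^{-r\gamma},&r<r_-,\\ n^{-(1+2\gamma)/4}=n^{-r_+/(2r_++1)},&r>r_+.\end{cases}$$

Both exponents are exact when all moments of $\theta$ are finite. The first matches the upper bound in their corollary. The second matches that corollary applied with $r_+$ in place of $r$.

For example, take $\iota=1$ and $N=n$. At $r=1/2$ the plug-in estimator has rate $n^{-1/6}$, although $n^{-1/4}$ is attainable without unlabeled data. For $r>5/2$ it saturates at $n^{-5/12}$, however high the qualification of the filter.

## 3 Related Works and Discussions

### 3.1 Density Ratio Estimation

Gizewski et al. (2022) combine estimated bounded ratios with spectral algorithms. Xu, Yu and Huang (2025) estimate unbounded ratios, and Liu and Guo (2026) analyze a plug-in scheme under target shift.

The closest work is Liu et al. (2026), who interpret their superlinear sample requirement as a sign of the difficulty of unbounded ratios. Theorem 3 shows that their estimator has this requirement even when $\theta\le2$. Theorem 2 shows that the regression problem does not have it. The examples in Section 4.3 also confirm their concern that first-stage bias can slow the final estimator.

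### 3.2 Covariate Shift Adaptation

The benchmark $n^{-r/(2r+1)}$ is the capacity-independent case of the classical rates (Caponnetto and De Vito, 2007). Gogolashvili et al. (2023) and Fan, Guo and Shi (2025) attain or approach it with known weights.

For bounded ratios, unweighted ridge regression is known to be optimal at low smoothness (Ma, Pathak and Wainwright, 2023; Gogolashvili et al., 2023). Fan, Guo and Shi treat unweighted algorithms at higher smoothness, but place the source condition on $L_{\rm S}$. Here it is placed on $L_{\rm T}$, so the function class itself is unknown. Wang (2023) and Weill and Wang (2026) give sufficient target sample sizes for tuning by pseudo-labels. Azizyan, Singh and Wasserman (2013) prove lower bounds for other classes that depend on the marginal, without shift. We know of no earlier matching bounds under Assumption 2, or of an earlier appearance of the threshold $\iota+1$.

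Several of our tools are borrowed. The passage from subspaces to covering numbers follows Carl (1981) and Temlyakov (1998). The tests in Proposition 4 are a multiscale form of the method of Yatracos (1985). The weights in Proposition 5 come from kernel mean matching (Huang et al., 2006) with kernel $K^2$, which is close to discrepancy minimization (Mansour, Mohri and Rostamizadeh, 2009). The main new step in the upper bound is Proposition 3. It controls the union of the target classes over all admissible shifts, although Assumption 2 involves an operator that itself depends on $\phi$.

### 3.3 Future Work

Our estimator for $N=0$ searches over nets, and we do not know an efficient version. The smallest moment order for which Theorem 2 holds remains open, as does the minimax rate in the $\mathcal H$-norm. Theorem 3 allows any $\lambda$ but keeps the prescribed $\mu$, so it does not address undersmoothing in the first stage.

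## 4 Proofs of Main Results

In the lower bounds, Gaussian noise has standard deviation $\sigma_1=\min\{G,\sigma\}$, so that Assumption 4 holds. On a finite set, we specify a kernel by listing an orthonormal basis of $\mathcal H$.

### 4.1 Proof of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Let $J\ge2$, let $\rho^{\rm S}$ be uniform on $\{1,\dots,J\}\times\{\pm1\}$, and use Gaussian noise. Take
$$K\big((j,z),(j',z')\big)=\tfrac12\big(1+zz'\mathbf 1_{j=j'}\big).\tag{2}$$
For $\omega\in\{\pm1\}^J$, put $\psi_\omega(j,z)=\omega_jz$ and $\theta=1+b\psi_\omega$, where $0\le b\le(6J)^{-\iota}/4$. The operator $L$ of the measure $(1+a\psi_\omega)\rho^{\rm S}$ satisfies
$$L1=\frac12+\frac a{2J}\psi_\omega,\qquad L\psi_\omega=\frac a2+\frac1{2J}\psi_\omega.\tag{3}$$
Here $a=b$ for $L_{\rm T}$ and $a=\alpha b$ for $L_{\rm R}$.

*Assumption 2.* The map $\theta\mapsto\theta/(\alpha\theta+1-\alpha)$ is concave and is $4$-Lipschitz on $[1/2,3/2]$. Hence $\phi=p+p'\psi_\omega$ with $0\le p\le1$ and $0\le p'\le4b$.

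In the orthonormal pair $e_0=1/\sqrt2$, $e_\omega=\psi_\omega/\sqrt{2J}$, the operator $L_{\rm R}$ has matrix
$$\frac12\begin{pmatrix}1&a/\sqrt J\\a/\sqrt J&1/J\end{pmatrix}.$$
Its eigenvalues lie in $[1/2,1]$ and in $[1/(6J),1/4]$. The first row shows that the lower unit eigenvector $e_-$ has $|\langle e_-,e_0\rangle|\le2b/\sqrt J$. Thus $|\langle\phi,e_-\rangle|\le8b\sqrt J$, while $\|\phi\|_{\mathcal H}\le2$. Consequently
$$\|L_{\rm R}^{1/2-\iota}\phi\|_{\mathcal H}\le2^{\iota+1/2}+8b\sqrt J\,(6J)^{\iota-1/2}\le2^{\iota+1/2}+1.$$

*Testing.* We use Assouad's argument. Suppose that $f_\omega=a_0+t\psi_\omega$, with $a_0$ and $t>0$ independent of $\omega$. Flipping one sign of $\omega$ gives a Kullback–Leibler divergence between the data laws of at most
$$\frac{3Nb^2}J+\frac{2nt^2}{J\sigma_1^2}.\tag{4}$$
Assume that (4) is at most $1/2$, and draw $\omega$ uniformly. By Pinsker's inequality, the sign of $\hat f(j,1)-\hat f(j,-1)$ differs from $\omega_j$ with probability at least $1/4$. So more than $J/8$ signs are wrong with probability at least $1/7$. Each wrong sign contributes at least $t^2/(2J)$ to the squared loss. On this event the loss exceeds $t/4$.

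*The first term of $R$.* Take $b=0$, $J=\lceil n^{1/(2r+1)}\rceil+1$ and $f_\omega=t\psi_\omega$, with $t=c\sqrt{J/n}$. By (3), $\|L_{\rm T}^{1/2-r}f_\omega\|_{\mathcal H}=t(2J)^r$. For small $c$ this is at most $1$ and (4) is at most $1/2$. Moreover $t\asymp n^{-r/(2r+1)}$.

*The second term of $R$.* We may assume $N\le n$, since otherwise the first term dominates. Take
$$J=\Big\lceil\min\big\{n^{1/(2\iota+3)},\sqrt{n/N}\big\}\Big\rceil+1,\qquad b=\frac{cJ^{3/2}}{\sqrt n},\qquad f_\omega=L_{\rm T}^k1,\quad k=\lceil r\rceil.$$
Assumption 3 holds with radius $\sqrt2$. Induction using (3) gives $f_\omega=a_0+t\psi_\omega$, with $2^{-k}\le a_0\le1$ and $2^{-k}b/J\le t\le b/J$. For small $c$ we have $b\le(6J)^{-\iota}/4$, and (4) is at most $1/2$. Finally $t\asymp\sqrt{J/n}$, which has the order of the second term. ∎

**Proof of Proposition 1.** Let $x=(v,z)\in\{-1,0,1\}\times\{\pm1\}$, with $z$ uniform and independent of $v$. Let $q=c/\sqrt n$ for a small $c$. Under $\rho^{\rm S}$, give $v=0$ mass $q$ and split the rest equally.

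For $\omega=\pm1$, put $\theta=q^{-1/m}$ on $\{v=0\}$. Elsewhere put $\theta=c_q(1+\omega v/2)$, where $c_q\in[1/2,1]$ normalizes. Assumption 1 holds. The relative ratios have the form $\bar\phi+\omega c'v$, where $\bar\phi$ depends only on $|v|$. Use the basis
$$\alpha\bar\phi/2,\qquad v/2,\qquad e_1=|v|z/2,\qquad e_2=z(\sqrt q\,v+\mathbf 1_{v=0})/2.$$

By parity in $z$, the first two functions span an $L_{\rm R}$-invariant plane containing $\phi$. On that plane $L_{\rm R}\succeq(1-\alpha)L_{\rm S}$ is bounded below by a constant, so Assumption 2 holds.

On the invariant span of $e_1,e_2$, the diagonal entries of $L_{\rm T}$ are close to $1/4$ and $0$. The off-diagonal entry is $\omega$ times a number of order $\sqrt q$. The top unit eigenvector is therefore $f_\omega=u_1e_1+\omega u_2e_2$ with $u_2\asymp\sqrt q$, and it satisfies Assumption 3.

With Gaussian noise, the two data laws have divergence $O(nq^2)$, which is at most $1/2$ for small $c$. On $\{v=0\}$ the two targets agree, and the squared target distance between $f_+$ and $f_-$ has order $q^{2-1/m}$. The two-point version of the testing argument finishes the proof. ∎

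### 4.2 Proof of Theorem 2

We first attain $n^{-s/(2s+1)}$ without unlabeled data, by building a class of candidates, bounding its entropy and selecting from it. Throughout this subsection,
$$J=n^{1/(2s+1)},\qquad\varepsilon=J^{-s}=\sqrt{J/n}.$$
By Markov's inequality, there is a constant $\Lambda$ such that, with probability at least $1-\delta/3$,
$$\|\theta\|_m\le\Lambda,\qquad\|L[\theta]-L_{\rm T}\|_{\rm HS}+\|L[1]-L_{\rm S}\|_{\rm HS}\le\Lambda/\sqrt n.\tag{5}$$

For $a\ge0$ and $w\in\mathbb R_+^n$, let
$$\mathcal C_a(w)=\big\{A^av:\ \|v\|_{\mathcal H}\le B,\ 0\preceq A\preceq I,\ \|A-L[w]\|\le\Lambda/\sqrt n\big\}.$$
These sets decrease with $a$. Write $\mathcal C_a(W)$ for their union over $w\in W$, and define
$$\Phi=\big\{\psi\in\mathcal H:\ \|\Theta(\psi)\|_m\le\Lambda,\ \psi\in\mathcal C_{\iota-1/2}\big(1-\alpha+\alpha\Theta(\psi)\big)\big\},\qquad \mathcal F=\mathcal C_{s-1/2}(\Theta(\Phi)).$$
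Both sets depend on the data only through $x_1,\dots,x_n$. On the event (5), almost surely $\phi\in\Phi$ and $f_\rho\in\mathcal F$.

**Definition 2 (Entropy order).** A set has *order* $b\ge0$ in a norm if its elements have norm at most $C$ and, for every integer $1\le j\le J$, it is covered by $e^{Cj}$ balls of radius $Cj^{-b}$.

The centers may be taken in the set, at the cost of doubling the radius.

**Proposition 2.** Suppose that $W\subset\mathbb R_+^n$ has order $b+1/2$ in $\|\cdot\|_2$, where $b\ge0$. Then $\mathcal C_a(W)$ has order $a$ in $\mathcal H$ whenever $0\le a\le\min\{b+1,s-1/2\}$.

*Proof.* Fix $j\le J$ and take a net of $W$ with at most $e^{Cj}$ points. Let $A^av\in\mathcal C_a(w)$, and let $w'$ be a net point with $\|w-w'\|_2\lesssim j^{-b-1/2}$.

Let $V_0$ be spanned by the top $j$ eigenvectors of $L[1]$ and those of $L[w']$. Put $V_{i+1}=V_0+L[w']V_i$, and let $Q_i$ project onto $V_i^\perp$. Both operators have bounded trace, so
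$$\|L[1]^{1/2}Q_0\|\le j^{-1/2},\qquad\|L[w']Q_0\|\lesssim j^{-1}.$$
For unit vectors $h,h'\in\mathcal H$,
$$|\langle Q_0h',L[w-w']h\rangle|\le\|Q_0h'\|_2\,\|w-w'\|_2\,\|h\|_\infty\lesssim j^{-b-1}.$$
Since $n^{-1/2}\le j^{-s-1/2}$, it follows that
$$\|Q_0(A-L[w'])\|\lesssim j^{-\max\{a,1\}},\qquad\text{and hence}\qquad\|Q_0A\|\lesssim j^{-1}.\tag{6}$$

Write $a=k+c$ with $k$ an integer and $0\le c<1$. Lemma 3(i) gives $\|Q_0A^cv\|_{\mathcal H}\lesssim j^{-c}$. For any $h$,
$$Ah=L[w'](I-Q_i)h+L[w']Q_0Q_ih+(A-L[w'])h.$$
The first term lies in $V_{i+1}$, and $V_{i+1}\supset V_0$. By (6),
$$\|Q_{i+1}Ah\|_{\mathcal H}\lesssim j^{-1}\|Q_ih\|_{\mathcal H}+j^{-a}\|h\|_{\mathcal H}.$$
Applying this $k$ times gives $\operatorname{dist}(A^av,V_k)\le C_1j^{-a}$, for a constant $C_1\ge B$. The space $V_k$ has dimension at most $2(k+1)j$. It depends only on $w'$, so it belongs to a list of at most $e^{Cj}$ spaces.

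We now build covers of radius $2C_1j^{-a}$ for dyadic $j$. One ball suffices for $j=1$. Given the cover for $j/2$, project each of its balls onto each space $V$ in the list for $j$. Cover each projection by at most $(1+2^{a+2})^{\dim V}$ balls of radius $C_1j^{-a}$. The resulting centers give the required cover for $j$. This step multiplies the number of balls by at most $e^{C_2j}$, so the total is at most $e^{2C_2j}$. Other values of $j$ follow by rounding down. ∎

**Proposition 3.** The class $\mathcal F$ has order $s$ in $\|\cdot\|_p$ for every fixed $p\in[2,\infty)$.

*Proof.* For $t,t'<1/\alpha$, direct calculation gives
$$|\Theta(t)-\Theta(t')|\le\frac{(\alpha\Theta(t)+1-\alpha)(\alpha\Theta(t')+1-\alpha)}{1-\alpha}\,|t-t'|.$$
Since $m>4$, Hölder's inequality gives, for $\psi,\psi'\in\Phi$,
$$\|\Theta(\psi)-\Theta(\psi')\|_2\lesssim\|\psi-\psi'\|_{2m/(m-4)}.$$

Suppose that $\Phi$ has order $b$ in $\mathcal H$. By this inequality and Lemma 1, both $\Theta(\Phi)$ and $W=1-\alpha+\alpha\Theta(\Phi)$ have order $b+1/2$ in $\|\cdot\|_2$. Put $b_*=(s-3/2)_+\le\iota-1/2$. By definition, $\Phi\subset\mathcal C_a(W)$ for every $a\le b_*$. Proposition 2 therefore raises the order of $\Phi$ to $\min\{b+1,b_*\}$.

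The set $\Phi$ is bounded, so it has order $0$. After $\lceil b_*\rceil$ rounds it has order $b_*$. Since $s-1/2\le b_*+1$, one more application of Proposition 2 shows that $\mathcal F$ has order $s-1/2$ in $\mathcal H$. Lemma 1 completes the proof. ∎

**Proposition 4.** Some estimator using only the labeled sample satisfies $\|\hat f-f_\rho\|_{\rm T}\lesssim\varepsilon$ with probability at least $1-\delta$.

*Proof.* Choose $s<s'<(m-1)/2$ and put $p=(1+2s')/(s'-s)$. For each dyadic $j\le J$, let $\mathcal G_j$ be a $Cj^{-s}$-net of $\mathcal F$ in $\|\cdot\|_p$ with at most $e^{Cj}$ points. Define
$$t_j=\varepsilon(J/j)^{s'},\qquad\mathcal U_j=\big\{\operatorname{sign}(h-h')\mathbf 1_{|h-h'|>t_j}:\ h,h'\in\mathcal G_j\big\}.$$
Let $\hat f$ be any $f\in\mathcal F$ such that
$$\Big|\frac1n\sum_i(y_i-f(x_i))u(x_i)\Big|\le C_3\Big(\sqrt{\|u\|_1\,j/n}+j/n\Big)\quad\text{for all }j\text{ and all }u\in\mathcal U_j.\tag{7}$$
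Put $\hat f=0$ if there is none. (These choices can be made measurable by rounding the inputs to a sufficiently fine finite net and using a countable dense subset of $\mathcal F$. Only constants change.)

Condition on inputs satisfying (5). For large $C_3$, Bernstein's inequality and a union bound show that $f_\rho$ satisfies (7) with probability at least $1-\delta/3$. Work on that event, and put $\Delta=\hat f-f_\rho$. Then $\|\Delta\|_\infty\le\|\Delta\|_{\mathcal H}\le2B$.

Fix $j$ with $t_j\le B$. Choose $h,h'\in\mathcal G_j$ with $\|\Delta-(h-h')\|_p\lesssim j^{-s}$. Let $u$ be their test, and put $\pi=\|u\|_1$. Both $\hat f$ and $f_\rho$ satisfy (7), so
$$t_j\pi\le\frac1n\sum_i(h-h')(x_i)u(x_i)\lesssim\sqrt{\pi j/n}+j/n+j^{-s}\pi^{1-1/p}.$$
Therefore
$$\pi\lesssim\frac j{nt_j^2}+\Big(\frac{j^{-s}}{t_j}\Big)^p=2(j/J)^{1+2s'}.$$
Let $P_n$ be the empirical measure of the inputs. Markov's inequality gives
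$$P_n(|\Delta|>2t_j)\le\pi+C(j^{-s}/t_j)^p\lesssim(\varepsilon/t_j)^{2+1/s'}.$$
The resulting tail bound is trivially true when $t_j>B$.

The $t_j$ form a geometric sequence running from order $\varepsilon$ up to $t_1\ge1$. Since $\Delta$ is bounded, it follows that $P_n(|\Delta|>t)\lesssim(\varepsilon/t)^{2+1/s'}$ for all $t>0$. Put $q=2m/(m-1)$, so that $q<2+1/s'$. Integrating the tail gives $\|\Delta\|_q\lesssim\varepsilon$. Hence
$$\langle\Delta,L[\theta]\Delta\rangle\le\|\theta\|_m\|\Delta\|_q^2\lesssim\varepsilon^2.$$
Lemma 2 transfers this bound to $\langle\Delta,L_{\rm T}\Delta\rangle=\|\Delta\|_{\rm T}^2$. ∎

**Proposition 5.** If $r\ge3/2$ and $N\ge\sqrt n$, some estimator has loss $O(n^{-r/(2r+1)}+(nN)^{-1/4})$ with probability at least $1-\delta$.

*Proof.* Put $\eta=\min\{n,N\}^{-1/2}$ and $\lambda=\min\{n^{-1/(2r+1)},1/(\eta\sqrt n)\}$. Then $\eta\le n^{-1/4}\le\lambda$.

Let $w$ minimize $\|L[w]-\hat L_{\rm T}\|_{\rm HS}$ over $w\ge0$ with $\|w\|_2\le\Lambda$, and put $A=L[w]$. On (5) the vector $\theta$ is feasible. Hence $\|A-L_{\rm T}\|_{\rm HS}\lesssim\eta$ with probability at least $1-2\delta/3$.

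Let $P$ be the spectral projection of $A$ onto $[\lambda,\infty)$, and define
$$\hat f=A^{-1}P\,\frac1n\sum_iw_iy_iK_{x_i}=Pf_\rho+A^{-1}P\zeta,\qquad\zeta=\frac1n\sum_iw_i(y_i-f_\rho(x_i))K_{x_i}.$$
The weights do not depend on the labels, so $\mathbb E\|\zeta\|_{\mathcal H}^2\le\sigma^2\Lambda^2/n$. Lemma 3(ii) gives $\|(I-P)f_\rho\|_{\mathcal H}\lesssim\lambda^{r-1/2}+\eta$. Since $L_{\rm T}\preceq A+C\lambda I$, with probability at least $1-\delta$,
$$\|\hat f-f_\rho\|_{\rm T}\lesssim\lambda^r+\eta\sqrt\lambda+(n\lambda)^{-1/2}\le3(n\lambda)^{-1/2}.$$
This has the stated order. ∎

**Proof of Theorem 2.** If $r\le\iota+1$ or $N\le n^{(2\iota+1)/(2\iota+3)}$, then $R(n,N)\asymp\varepsilon$ and Proposition 4 applies. Otherwise $r>3/2$, $N\ge\sqrt n$, and the minimum in $R$ equals $(nN)^{-1/4}$. Proposition 5 then applies. ∎

### 4.3 Proof of Theorem 3

Both examples are disjoint unions of finite blocks, with $K=0$ between blocks. Both stages of (1) then act on each block separately. We take $n$ large. Every event used below has probability tending to one and does not depend on $\lambda$.

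We prescribe $\rho^{\rm R}$ and $\phi$, and set $\rho^{\rm T}=\phi\rho^{\rm R}$ and $\rho^{\rm S}=(1-\alpha\phi)\rho^{\rm R}/(1-\alpha)$. Each example contains a set $Z=\{\pm1\}^2$ on which $\rho^{\rm R}$ is uniform with total mass $p_0=(1-\alpha)/2$, and on which $0<\phi=o(1)$. Off $Z$, the function $\phi$ equals the constant $\phi_1$ that makes $\int\phi\,d\rho^{\rm R}=1$. Then $1\le\phi_1\le2/(1+\alpha)$, so $\theta\le2$.

Put $\epsilon=\mu^\iota\asymp n^{-\gamma}$, so that $n^{-1/2}\ll\epsilon\le n^{-1/4}$. Let $\chi$ be a sign function on $Z$ that vanishes elsewhere. The bases below are orthogonal in $L^2(\rho^{\rm R})$, so they diagonalize $L_{\rm R}$. Each contains the function $k=c_1\sqrt\mu\,\chi$, whose eigenvalue is $p_0c_1^2\mu$. On each block,
$$\phi=\phi_0+d\chi,\qquad d=c_3\epsilon,$$
where $\phi_0$ is an eigenvector of $L_{\rm R}$ with bounded norm and with eigenvalue bounded below.

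Three small constants $c_1,c_2,c_3$ are chosen in this order. The source norm of $d\chi$ is $c_3c_1^{-2\iota}p_0^{1/2-\iota}$, so Assumption 2 holds for small $c_3$. The next proposition shows that the first stage misses $d\chi$.

**Proposition 6.** Consider a block with $M=O(n^{1/4})$ points, each of $\rho^{\rm R}$-mass at least $c(\alpha)/M$. On this block,
$$\max|\hat\phi-\phi_0|\le\sqrt M\,d\,(Cc_1+o_P(1))+O_P\big(MN^{-1/2}+\mu^\tau\|\phi_0\|_{\mathcal H}\big),$$
where $C$ depends only on $\alpha$ and $E$.

*Proof.* Since $M^2/N\to0$, Chebyshev's inequality gives $1/2\le\hat\rho^{\rm R}(x)/\rho^{\rm R}(x)\le2$ at all points of the block. The maximum norm is thus at most $C\sqrt M$ times the $L^2(\hat\rho^{\rm R})$ norm.

Let $S:\mathcal H\to L^2(\hat\rho^{\rm R})$ be evaluation, so that $\hat L_{\rm R}=S^*S$. Put $\tilde\phi=d\hat\rho^{\rm T}/d\hat\rho^{\rm R}$ and $T=g_\mu(\hat L_{\rm R})\hat L_{\rm R}$. Then
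$$\hat\phi-\phi_0=g_\mu(S^*S)S^*(\tilde\phi-\phi)-(I-T)\phi_0+d\,T\chi.$$

For the first term, $\hat\rho^{\rm T}(x)-\phi(x)\hat\rho^{\rm R}(x)$ is centered with variance $O(\rho^{\rm R}(x)/N)$. Hence $\|\tilde\phi-\phi\|_{L^2(\hat\rho^{\rm R})}=O_P(\sqrt{M/N})$. Also $\|Sg_\mu(S^*S)S^*\|\le E$.

For the second term, $\phi_0$ is a bounded multiple of $L_{\rm R}^\tau\phi_0$. Definition 1 and Lemma 3(ii) bound the $\mathcal H$-norm of this term by $O_P(\mu^\tau+N^{-1/2})\|\phi_0\|_{\mathcal H}$.

For the third term, $\|L_{\rm R}\chi\|_{\mathcal H}\le c_1\sqrt\mu$ and $|\chi|\le1$. Thus
$$\|ST\chi\|\le E\mu^{-1/2}\|\hat L_{\rm R}\chi\|_{\mathcal H}\le Ec_1+O_P\big((N\mu)^{-1/2}\big).$$
Since $N\mu\to\infty$, the claim follows. ∎

**Proof of Theorem 3.** *The case $r<r_-$.* Use two blocks. The first is a single point, with its indicator as basis function. The second is $Z$, with $\chi=\mathbf 1_Z$ and basis
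$$k,\qquad e_1=z_1/2,\qquad e_2=z_2\mathbf 1_{z_1=-1}/2.$$
On $Z$ take $\phi_0=de_1$, so that $\phi=d(1+z_1/2)>0$.

For small $c_1$, Proposition 6 gives $\hat\phi<0$ on $\{z_1=-1\}$. The weights therefore vanish on the support of $e_2$, and $\langle\hat f_\lambda,e_2\rangle_{\mathcal H}=0$ for every $\lambda$.

By parity in $z_2$, the function $e_2$ is an eigenvector of $L_{\rm T}$, with eigenvalue $\ell=p_0d/16$. Take $f_\rho=\ell^{r-1/2}e_2$ and noiseless labels. The loss is at least $\ell^r\asymp n^{-r\gamma}$.

*The case $r>r_+$.* Here $\tau\ge r>2\iota+1/2$, so $\mu^\tau=o(\epsilon)$. Put $J=\lceil\epsilon\sqrt n\rceil$ and $t=c_2/J$. Then $J\to\infty$, $J=O(n^{1/4})$ and $\epsilon J\le2$. Taking $c_3\le c_2/4$ gives $d\le t/2$.

The first block is $Z\sqcup Z'$, where $Z'$ is a copy of $Z$. The second is $Y=\{1,\dots,J\}\times\{\pm1\}$, with kernel (2). Let $\rho^{\rm R}$ be uniform on each of $Z'$ and $Y$, with mass $(1-p_0)/2$ on each. On the first block take $\chi=z_1z_2\mathbf 1_Z$ and $\phi_0=t\mathbf 1_Z+\phi_1\mathbf 1_{Z'}$, with basis
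$$k,\qquad\phi_0/4,\qquad e_1=z_1/2,\qquad e_2=z_2\mathbf 1_Z/2.$$

The operator $L_0$ of the measure $\phi_0\rho^{\rm R}$ is diagonal in this basis. Its eigenvalues at $e_1$ and $e_2$ are $\ell_1\ge1/16$ and $\ell_2=p_0t/4$. The span of $e_1,e_2$ is invariant under $L_{\rm T}$, with matrix
$$\begin{pmatrix}\ell_1&p_0d/4\\p_0d/4&\ell_2\end{pmatrix}.$$
Let $f_\rho=u_1e_1+u_2e_2$ be its top unit eigenvector, with $u_1>0$. Then Assumption 3 holds and $u_2\ge p_0d/6$. Labels are noiseless on the first block and are pure Gaussian noise on $Y$.

*Large $\lambda$ leaves a bias.* Let $A$ be the restriction of $L[\hat\theta]$ to the first block. On that block $\Theta(\phi_0)\rho^{\rm S}=(\phi_0+O(td))\rho^{\rm R}$. The frequencies of the labeled inputs have errors $O_P(n^{-1/2})=o_P(d)$. Proposition 6 and the local Lipschitz continuity of $\Theta$ therefore give
$$\|A-L_0\|\le Cc_1d,$$
with $C$ depending only on $\alpha$ and $E$.

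On this block $\hat f_\lambda=Tf_\rho$, where now $T=Ag_\lambda(A)$. Since $T$ commutes with $A$ and $\|T\|\le E$,
$$(\ell_1-\ell_2)\,|\langle e_2,Te_1\rangle|\le2E\|A-L_0\|.$$
For small $c_1$, this gives $|\langle e_2,Te_1\rangle|\le u_2/4$. We also have
$$0\le\langle e_2,Te_2\rangle\le E\langle e_2,Ae_2\rangle/\lambda\le Et/\lambda.$$
If $\lambda\ge4Et$, it follows that $\langle e_2,f_\rho-\hat f_\lambda\rangle\ge u_2/2$. The basis functions are orthogonal on $Z$ under $\rho^{\rm R}$, and $\phi\ge t/2$ there. Hence
$$\|\hat f_\lambda-f_\rho\|_{\rm T}^2\gtrsim tu_2^2\gtrsim\epsilon/\sqrt n.$$

*Small $\lambda$ leaves a variance.* Now let $A$ be the restriction of $L[\hat\theta]$ to $Y$. Proposition 6 gives $1/2\le\hat\theta\le3$ on $Y$. All frequencies of labeled inputs in $Y$ are within a factor $2$ of their means. So $A$ and $L_{\rm T}$ are comparable on this block, and $A\succeq(c_0/J)I$ with $c_0$ depending only on $\alpha$.

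Choose $c_2=c_0/(8EF)$. If $\lambda<4Et$, Definition 1 gives $xg_\lambda(x)\ge1/2$ on the spectrum of $A$. With $\zeta=n^{-1}\sum_{x_i\in Y}\hat\theta(x_i)y_iK_{x_i}$, we obtain
$$\|\hat f_\lambda-f_\rho\|_{\rm T}^2\gtrsim\|A^{1/2}g_\lambda(A)\zeta\|_{\mathcal H}^2\ge\tfrac14\|A^{-1/2}\zeta\|_{\mathcal H}^2.$$
Given all inputs, $A^{-1/2}\zeta$ is a centered Gaussian vector in dimension $J+1$, with covariance at least $\sigma_1^2I/(2n)$. Its squared norm is thus $\gtrsim J/n\ge\epsilon/\sqrt n$ with probability tending to one.

The two ranges cover every $\lambda>0$, and $(\epsilon/\sqrt n)^{1/2}\asymp n^{-(1+2\gamma)/4}$. ∎

## Appendix

We keep the notation of Section 4.2.

**Lemma 1.** A set of order $b$ in $\mathcal H$ has order $b+1/2$ in $\|\cdot\|_p$, for every fixed $2\le p<\infty$.

*Proof.* The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states the following. For any norm on a Euclidean space, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\xi\|/t)^2)$ balls of radius $t$ in that norm, where $\xi$ is standard Gaussian.

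On the span of the $K_{x_i}$, each $\xi(x_i)$ has variance at most $1$, so $\mathbb E\|\xi\|_p\le\sqrt p$. Hence the unit ball of $\mathcal H$ is covered by $e^{Cj}$ balls of $\|\cdot\|_p$-radius $j^{-1/2}$. Apply this, rescaled, to each ball of the given cover. ∎

**Lemma 2.** Under Assumption 1 with $m>2s+1$, we have $L_{\rm T}\preceq2L[\theta]+C\varepsilon^2I$ with probability at least $1-\delta/3$.

*Proof.* We use the operator Bernstein inequality (Minsker, 2017), in the form of Liu et al. (2026, Lemma 1). Let $A_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|A_i\|\le U$ and $\mathbb EA_i^2\preceq V$, where $V$ is trace class. Then, with probability at least $1-\delta'$,
$$\Big\|\frac1n\sum_iA_i\Big\|\le\frac{2Uh}{3n}+\sqrt{\frac{2\|V\|h}n},\qquad h=\log\frac{4\operatorname{Tr}V}{\|V\|\delta'}.$$

Put $\bar\theta=\min\{\theta,n^{1/m}\}$ and $\bar L=\mathbb EL[\bar\theta]$. Then $\|L_{\rm T}-\bar L\|\le\Xi n^{1/m-1}\le\Xi\varepsilon^2$. Let $W=(\bar L+\varepsilon^2I)^{-1/2}$, let $e$ be any unit vector, and take
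$$A_i=W\big(\bar L-\bar\theta(x_i)K_{x_i}\otimes K_{x_i}\big)W,\qquad U=n^{1/m}/\varepsilon^2,\qquad V=U(W\bar LW+e\otimes e).$$
Here $U\le\|V\|\le2U$ and $\operatorname{Tr}V\le U(\varepsilon^{-2}+1)$, so $h=O(\log n)$ for $\delta'=\delta/3$. Also $U/n=n^{1/m}/J$ tends to zero polynomially.

For large $n$ the deviation is therefore at most $1/2$, which gives $\bar L\preceq2L[\bar\theta]+\varepsilon^2I\preceq2L[\theta]+\varepsilon^2I$. Bounded $n$ is absorbed into $C$. ∎

**Lemma 3.** Let $A,A'$ be positive operators.

(i) If $Q$ is an orthogonal projection and $0\le c\le1$, then $\|QA^c\|\le\|QA\|^c$.

(ii) If $A,A'$ are Hilbert–Schmidt with operator norm at most $U$, and $c\ge1$, then $\|A^c-A'^c\|_{\rm HS}\le cU^{c-1}\|A-A'\|_{\rm HS}$.

*Proof.* For (i), the spectral theorem and Hölder's inequality give $\|A^ch\|\le\|Ah\|^c\|h\|^{1-c}$. Apply this on the range of $Q$ and take adjoints. For (ii), take eigenbases $(a_i,e_i)$ of $A$ and $(a_j',e_j')$ of $A'$. Then $\|A^c-A'^c\|_{\rm HS}^2=\sum_{i,j}(a_i^c-a_j'^c)^2\langle e_i,e_j'\rangle^2$, and the mean value theorem applies to each term. ∎

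## References

- Azizyan, M., Singh, A. and Wasserman, L. (2013). Density-sensitive semisupervised inference. *Ann. Statist.* 41.
- Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- Carl, B. (1981). Entropy numbers, s-numbers, and eigenvalue problems. *J. Funct. Anal.* 41.
- Fan, J., Guo, Z.-C. and Shi, L. (2025). Spectral algorithms under covariate shift. arXiv:2504.12625.
- Gizewski, E. R. et al. (2022). On a regularization of unsupervised domain adaptation in RKHS. *Appl. Comput. Harmon. Anal.* 57.
- Gogolashvili, D. et al. (2023). When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.
- Huang, J. et al. (2006). Correcting sample selection bias by unlabeled data. *NIPS*.
- Liu, R.-R., Fan, J., Shi, L. and Guo, Z.-C. (2026). Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.
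- Liu, R.-R. and Guo, Z.-C. (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.
- Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51.
- Mansour, Y., Mohri, M. and Rostamizadeh, A. (2009). Domain adaptation: learning bounds and algorithms. *COLT*.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97.
- Temlyakov, V. N. (1998). Nonlinear Kolmogorov widths. *Math. Notes* 63.
- Wang, K. (2023). Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.
- Weill, N. and Wang, K. (2026). Pseudo-labeling for unsupervised domain adaptation with kernel GLMs. arXiv:2603.19422.
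- Xu, S., Yu, Z. and Huang, J. (2025). Estimating unbounded density ratios: applications in error control under covariate shift. arXiv:2504.01031.
- Yamada, M. et al. (2013). Relative density-ratio estimation for robust distribution comparison. *Neural Comput.* 25.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
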